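# Linear Submodular Bandits Remain Hard When the Offline Problem Is Easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear submodular bandit problem, the reward is an unknown non-negative combination of $d$ known submodular functions. Learners are compared with a fraction $\alpha$ of the optimum because offline maximization is intractable. We ask what happens to $\alpha$ when every non-negative combination can be maximized exactly in polynomial time. We show that, unless NP = RP, the best ratio of an efficient learner is still $1-1/e$ under a cardinality constraint, and lies between $1/(k+1)$ and $1/(k+1/2)$ under a $k$-system constraint. This holds with noise-free semi-bandit feedback. For probabilistic coverage functions, we rule out the ratio $k^{-1/4+\varepsilon}$ when $k$ may grow. We also prove an unconditional bound for learners whose solver accepts arbitrary bonuses and side constraints. Recovering the ratio of the solver takes time exponential in $d$, assuming the randomized exponential time hypothesis, and this much time is enough.

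## 1 INTRODUCTION

Yue and Guestrin (2011) introduced the *linear submodular bandit problem* as a model of diversified recommendation. A user's utility is $f_w=\sum_j w_jf_j$, where the monotone submodular functions $f_1,\dots,f_d$ are known and the weights $w\ge0$ are not. In each round the learner shows a list and observes the marginal gain of every item on it.

Takemori et al. (2020) extended the model to a $k$-system and $l$ knapsacks, with the ratio $\alpha=1/((1+\varepsilon)(k+2l+1))$. Two points in their paper lead to our question. They justify the loss $\alpha$ by the hardness of the offline problem (their Section 4.3). They also have to modify the offline algorithm they start from, because upper confidence bounds (UCBs) on marginal gains lack diminishing returns (their Section 5.2).

A given recommender system, however, never has to maximize an arbitrary submodular function. It has one catalogue, one constraint and $d$ basis functions. For their non-negative combinations it may have a solver far better than any worst-case guarantee, and one would like to use that solver unchanged.

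> *If the offline problem can be solved exactly for every $w\ge0$, what ratio can an efficient learner attain?*

One might expect the answer 1, for three reasons. Such a solver gives ratio 1 under full information, even when an adversary changes $w$ in every round (Kalai and Vempala, 2005). It gives ratio 1 in combinatorial bandits in which each parameter is observed directly (Chen et al., 2013). Finally, there are only $d$ parameters to estimate. We show that in the worst case the solver is nevertheless of almost no use.

### OUR CONTRIBUTIONS

1. For each fixed $k\ge1$, we construct $k$-system instances that have an exact polynomial-time solver, but on which the ratio $1-e^{-1/k}+\varepsilon$ is unattainable unless NP = RP (Theorem 1). For $k=1$ the constraint is a cardinality constraint, and the bound is tight.
2. We prove a separation for probabilistic coverage functions, the reward model in the experiments of Takemori et al. The offline ratio is 1, while the bandit ratio $k^{-1/4+\varepsilon}$ is unattainable (Theorem 2). If all coverage probabilities are 0 or 1, the solver's ratio can instead be attained in quasi-polynomial time (Proposition 2).
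3. In the oracle model, we allow the learner to add any set function of its own to the solver's objective. Beating $1/k+\varepsilon$ still takes $2^{\Omega(d)}$ operations (Theorem 3).
4. We show that $2^{\Theta(d)}$ is the right order of the computational cost of using a solver (Theorem 1 and Proposition 1).

## 2 RELATED WORK

### 2.1 SUBMODULAR MAXIMIZATION

The offline threshold under a cardinality constraint is $1-1/e$ (Nemhauser and Wolsey, 1978; Feige, 1998). For $k$-systems, Badanidiyuru and Vondrák (2014) proved oracle hardness at $1/k$, and Feldman et al. (2017) at $1-e^{-1/k}$. These bounds pass to bandits, but only on classes whose offline problem is hard.

We borrow several tools.

- Functions that conceal a planted set appear in Mirrokni et al. (2008). Dobzinski and Vondrák (2012) made such functions succinct by combining list-decodable codes with uniquely satisfiable formulas.
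- The functions in Theorem 3 are a version of the matroid rank functions of Balcan and Harvey (2011).
- Theorem 2 uses moment matching, a standard device in estimation lower bounds (e.g., Raskhodnikova et al., 2009).
- Proposition 2 adapts the partial identification argument of Wigderson and Yehudayoff (2012).

The new requirement in our setting is that the instance be exactly solvable for *every* weight vector, including those that carry only partial information about the planted set.

### 2.2 BANDIT PROBLEMS WITH OFFLINE SOLVERS

Dani et al. (2008) solve stochastic linear bandits with an exact solver that accepts weights of both signs. Kakade et al. (2009) and Hazan et al. (2018) use approximate solvers, and their bandit algorithms also require an exploration basis. Nie et al. (2023) and Quinn and Aggarwal (2026) convert offline algorithms, or their analyses, that rely on values of feasible sets. Our solvers read $w$ itself, so these reductions do not apply.

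Two negative results are closest to ours. Kakade et al. (2009) give an oracle example for linear bandits in which, without an exploration basis, the best action is never discovered. The idea of an action that only a nearly correct weight vector exposes comes from there. Kosoy and Pathak (2026, Theorem 34) show that efficient planning does not imply efficient learning, unless NP = RP, for robust bandits with adversarially chosen outcomes. Neither treats submodular rewards with semi-bandit feedback, where a nontrivial ratio is always attainable and the question is its value. To our knowledge, no ratio below 1 had been ruled out for exactly solvable classes in this model.

*Table 1: Ratios with and without a solver. The middle column is due to Yue and Guestrin (2011) and Takemori et al. (2020, Proposition 5 and Lemma 2).*

| Setting | Attainable with no solver | Unattainable with an exact solver |
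|---|---|---|
| Cardinality | $1-1/e$ | $1-1/e+\varepsilon$ |
| $k$-system | $1/(k+1)$ | $1-e^{-1/k}+\varepsilon$ |
| Probabilistic coverage, growing $k$ | $1/(k+1)$ | $k^{-1/4+\varepsilon}$ |
| $k$-system, oracles, arbitrary bonuses | $1/(k+1)$ | $1/k+\varepsilon$ |

## 3 DEFINITION

### 3.1 SUBMODULAR FUNCTION

Let $\mathcal N$ be a finite ground set, and write $\Delta f(e\mid S)=f(S\cup\{e\})-f(S)$ for $e\notin S$. A function $f$ is *monotone submodular* if these gains are non-negative and do not increase as $S$ grows. Non-negative combinations and truncations $\min\{f,C\}$ preserve this property.

A *probabilistic coverage function* has the form $1-\prod_{e\in S}(1-P(e))$, where $P(e)\in[0,1]$ is the probability that $e$ covers a given topic. It is *deterministic* if every $P(e)$ is 0 or 1.

### 3.2 $k$-SYSTEM CONSTRAINTS

A non-empty down-closed family $\mathcal I\subseteq2^{\mathcal N}$ is a *$k$-system* if, within every subset of $\mathcal N$, the sizes of the maximal members of $\mathcal I$ differ by a factor of at most $k$. Members of $\mathcal I$ are called feasible, and $m$ is their largest size. We use the following immediate consequence of the definition.

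**Fact 1.** *A down-closed family that contains every set of size at most $r$, and no set of size greater than $kr$, is a $k$-system.*

Our lower bounds need no knapsacks, so they also apply to a $k$-system intersected with knapsacks.

## 4 PROBLEM FORMULATION

### 4.1 INSTANCES AND SOLVERS

An *instance* $\Pi$ consists of $\mathcal N$, $\mathcal I$ and monotone submodular functions $f_1,\dots,f_d$ with $f_j(\emptyset)=0$ and marginal gains at most 1. Within a *class* of instances, each $\Pi$ is given by a string of length $|\Pi|\ge\max\{|\mathcal N|,d\}$. From this string, one polynomial-time algorithm tests feasibility and evaluates each $f_j$ on any set.

Put $\mathrm{OPT}(w)=\max_{S\in\mathcal I}f_w(S)$. An *$\alpha$-solver* for a class is a deterministic polynomial-time algorithm that maps $\Pi$ and any rational $w\ge0$ to a feasible $S$ with $f_w(S)\ge\alpha\,\mathrm{OPT}(w)$. It is *exact* if $\alpha=1$.

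### 4.2 FEEDBACK

The learner knows $\Pi$ and the horizon $T$. The unknown vector $w^*\ge0$ has $\|w^*\|_1=1$. In round $t$ the learner plays an ordered feasible list $S_t$. For each item it observes the marginal gain of $f_{w^*}$ over the preceding items, plus conditionally $R$-sub-Gaussian noise, where $R$ is a constant.

All our lower bounds are proved without noise. They therefore also hold for Bernoulli feedback, which a learner can simulate from exact gains.

### 4.3 APPROXIMATION REGRET

Let
$$\mathrm{Reg}_\alpha(T)=\sum_{t=1}^T\big(\alpha\,\mathrm{OPT}(w^*)-f_{w^*}(S_t)\big).$$
The ratio $\alpha$ is *attainable* on a class if some randomized learner runs in time polynomial in $|\Pi|$, $T$ and the length of its feedback, and satisfies
$$\mathbf E\,\mathrm{Reg}_\alpha(T)\le\mathrm{poly}(|\Pi|)\,T^{1-\nu}$$
for a constant $\nu>0$ and all $\Pi,w^*,T$. It is *subexponentially attainable* if this holds with an additional factor $2^{o(d)}$ in both the time and the regret.

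## 5 ALGORITHM

We first record what a solver does provide when polynomial time is not required.

### 5.1 CALLING THE SOLVER AT VERTICES

The following is a simple variant of the method of Dani et al. (2008). Let $x_t=(f_j(S_t))_{j\le d}$, and let $y_t$ be the sum of the observations in round $t$. Put
$$M_t=dm^2I+\sum_{s\le t}x_sx_s^\top,\qquad \hat w_t=M_t^{-1}\sum_{s\le t}y_sx_s,$$
$$\beta=m\sqrt d+R\sqrt{m\big(d\ln(1+T)+2\ln(1/\delta)\big)}.$$

**Algorithm 1.** In round $t$:

1. Form the polytope $K_t=\{w\ge0:\|M_{t-1}^{1/2}(w-\hat w_{t-1})\|_\infty\le\beta\}$. If it is empty, play $\emptyset$.
2. Call the solver at each vertex $v$ of $K_t$, obtaining a set $S_v$.
3. Play a set $S_v$ with the largest value $f_v(S_v)$.

Since $K_t$ has $3d$ defining inequalities, a round takes at most $\binom{3d}{d}\le7^d$ solver calls and $7^d\,\mathrm{poly}(|\Pi|)$ further arithmetic operations.

**Proposition 1.** *With an $\alpha$-solver, Algorithm 1 satisfies $\mathrm{Reg}_\alpha(T)\le2d\beta\sqrt{2T\ln(1+T)}$ with probability at least $1-\delta$.*

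### 5.2 DETERMINISTIC COVERAGE

**Algorithm 2.** Play each feasible set of at most $\log_2(d+1)$ items $\lceil T^{2/3}\rceil$ times. By linear programming, find $\hat w\ge0$ that minimizes the largest deviation of $f_{\hat w}$ from the empirical mean rewards of these sets. In all remaining rounds, play the solver's answer for $\hat w$.

**Proposition 2.** *Suppose that $d\ge2$ and all $f_j$ are deterministic coverage functions. With an $\alpha$-solver, Algorithm 2 runs in time $|\Pi|^{O(\log d)}\mathrm{poly}(T)$ and has expected $\alpha$-regret at most $|\Pi|^{O(\log d)}T^{2/3}$.*

## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

The *randomized exponential time hypothesis* says that bounded-error algorithms cannot decide 3-SAT on $n$ variables in time $2^{o(n)}$.

**Theorem 1.** *Fix an integer $k\ge1$ and $0<\varepsilon\le e^{-1/k}$. There is a class of $k$-system instances with an exact solver on which the ratio $1-e^{-1/k}+\varepsilon$ is not attainable unless NP = RP. Under the randomized exponential time hypothesis, this ratio is not subexponentially attainable. For $k=1$, the constraint is a cardinality constraint.*

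Since $1-e^{-1/k}<1/(k+1/2)$, an exact solver improves the worst-case factor $k+1$ of the greedy UCB rule by less than $1/2$.

**Theorem 2.** *Fix $0<\varepsilon<1/4$. There is a class of $k$-system instances, with $k$ unbounded, that has the following properties. Its basis functions are probabilistic coverage functions with explicitly listed probabilities. It has an exact solver. The ratio $k^{-1/4+\varepsilon}$ is not attainable on it unless NP = RP.*

One might hope to escape these results with a more flexible solver, for example one that can ban items or reward rarely shown ones. An *extended solver* takes $w\ge0$ and any function $H:\mathcal I\to\mathbb R\cup\{-\infty\}$ that the learner specifies from what it has seen so far. It returns a maximizer of $f_w+H$ over $\mathcal I$, breaking ties by a fixed order on sets.

In the next theorem the learner knows $\mathcal I$ and has unlimited computing power. An *operation* is a round of play, a call to the extended solver, or a query for $(f_j(S))_{j\le d}$ at any set $S$.

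**Theorem 3.** *Fix an integer $k\ge2$ and $\varepsilon>0$. There is $\kappa>0$ such that, for infinitely many $d$, there are a $k$-system on $O(d^2)$ items and a distribution of $(f_1,\dots,f_d,w^*)$ with the following property. With probability $1-o(1)$, a learner that makes at most $e^{\kappa d}$ operations plays only lists of value at most $(1/k+\varepsilon)\,\mathrm{OPT}(w^*)$.*

**Remark 1.**

1. In all three theorems, singletons are feasible and the basis functions are linearly independent, as Takemori et al. assume.
2. The classes in Theorems 1 and 2 are indexed by circuits with exactly one satisfying assignment. The learner sees the whole description and the code of the solver.
3. On these classes, the algorithm of Kalai and Vempala attains ratio 1 against adversarial weights with full information. Thus one fixed user with noise-free semi-bandit feedback is computationally harder than an adversary whose weights are revealed.

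### 6.2 SKETCH OF THE PROOF OF THEOREM 1

We encode the satisfying assignment of a circuit as a codeword $c$, and plant the set $O=\{(i,c_i)\}$. There is one basis function for each pair $(i,a)$. It has a peak near $O$ if $a=c_i$, and a valley there otherwise. Away from $O$, the functions of a row $i$ agree on all feasible sets. The true weights sit on the pairs $(i,c_i)$. The feedback therefore says nothing about $c$ until the learner plays a list near $O$, and such a list can be decoded to the assignment.

To make the offline problem easy for all weights, we give each row some spare items with a small bonus. If $w$ is concentrated on a few rows, or is poorly correlated with $c$, then a list of spare items is exactly optimal. Otherwise $w$ is a noisy copy of $c$, and the solver recovers $O$ by list decoding. The true weights are spread evenly over the rows, so the spare items are of little help to the learner.

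## 7 CONCLUSIONS

The loss in the approximation regret of linear submodular bandits has a cause besides offline hardness. A solver for non-negative weights need not help to find the lists that identify the weights. Under a cardinality constraint, this obstacle alone forces the ratio $1-1/e$.

Our instances are worst-case constructions, and we make no claim about typical catalogues. We have not closed the gap between $1/(k+1)$ and $1-e^{-1/k}$ for $k\ge2$. We also do not know whether probabilistic coverage admits a separation for fixed $k$, or whether Theorem 3 has an analogue for a cardinality constraint.

# APPENDIX

## 8 TOOLS

### 8.1 THE REDUCTION

**Lemma 1.** *Let $\varphi\mapsto\Pi_\varphi$ be computable in polynomial time. Let $\mathcal C$ consist of the instances $\Pi_\varphi$ for circuits $\varphi$ with $n\ge n_0$ inputs and exactly one satisfying assignment $s$. Suppose that for each such $\varphi$ there are a vector $w^*$, a number $\alpha_0$ and a family of "revealing" sets such that:*

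- *(a) $s$ can be computed in polynomial time from $\varphi$ and any revealing set;*
- *(b) the feedback for any ordering of a non-revealing feasible set can be computed in polynomial time without $s$;*
- *(c) $\mathrm{OPT}(w^*)\ge1/4$, and non-revealing feasible sets have value at most $\alpha_0\mathrm{OPT}(w^*)$.*

*If $\alpha_0+1/\mathrm{poly}(n)\le\alpha\le1$, then $\alpha$ is not attainable on $\mathcal C$ unless NP = RP. If also $d=\Theta(n)$, then $\alpha$ is not subexponentially attainable under the randomized exponential time hypothesis.*

*Proof.* Let $\xi=1/\mathrm{poly}(n)$ be the assumed lower bound on $\alpha-\alpha_0$. Let $\pi$ be the probability that the learner plays a revealing set within $T$ rounds. Every round contributes at least $-\mathrm{OPT}(w^*)$ to the regret, so
$$\mathbf E\,\mathrm{Reg}_\alpha(T)\ge T\,\mathrm{OPT}(w^*)\big((1-\pi)\xi-\pi\big)\ge T\,\mathrm{OPT}(w^*)(\xi-2\pi).$$
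Choose a polynomial $T$ for which the learner's regret bound is at most $\xi T/8$. Then $\pi\ge\xi/4$.

Given any circuit, run the learner with the feedback from (b), under its time bound. Apply (a) to each played list and test the result on $\varphi$. If $\varphi$ has exactly one satisfying assignment, the simulation is exact until the first revealing list. Hence $O(1/\xi)$ repetitions find $s$ with probability at least $1/2$. An unsatisfiable circuit is never accepted.

Valiant and Vazirani (1986) give a randomized polynomial-time map from formulas to circuits on the same $n$ variables. It preserves unsatisfiability, and it makes a satisfiable formula uniquely satisfiable with probability $\Omega(1/n)$. Therefore NP = RP. In the subexponential case, both $T$ and the total time for 3-SAT are $2^{o(n)}$. ∎

### 8.2 DECODING

We use the following theorem of Guruswami and Sudan (1999). *Given $N$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, all polynomials of degree at most $D$ that pass through more than $\sqrt{ND}$ of them can be listed in time $\mathrm{poly}(N,|\mathbb F|)$.* The next lemma is a standard consequence.

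**Lemma 2.** *For each $\gamma\in(0,1)$ there is $q$ such that, for all large $n$, there is a polynomial-time encoding $\{0,1\}^n\to[q]^b$ with $b=\Theta(n)$ and the following property. All messages whose codewords agree with a given word in at least $\gamma b$ places can be listed in polynomial time.*

*Proof.* Put $L=\lceil4/\gamma\rceil$, $K=\lceil4L/\gamma^2\rceil+1$, $q=4^{L^2}$, $t=\lceil\log_2n\rceil$ and $D=\lceil n/t\rceil$. Read the message as a polynomial of degree less than $D$ over $\mathbb F_{2^t}$, and evaluate it at $KD\le2^t$ points.

Replace each value by an inner word in $[q]^t$, where distinct inner words agree in fewer than $t/L^2$ places. Greedy search finds $2^t$ such words in polynomial time, since each choice excludes at most $2^tq^{t-t/L^2}=2^{-t}q^t$ words. The length is $b=KDt$.

Agreement $\gamma b$ implies agreement at least $\gamma t/2$ in at least $\gamma KD/2$ blocks. In any block, fewer than $L$ inner words have that much agreement. Otherwise $L$ of their agreement sets would cover at least $L\gamma t/2-t/2>t$ places. We thus obtain at most $LKD$ points, and the polynomial passes through at least $\gamma KD/2>\sqrt{LKD\cdot D}$ of them. ∎

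The next two lemmas concern non-negative $b\times q$ arrays.

**Lemma 3.** *Given a rational array $u$ with row sums at most 1, one can list at most $bq+1$ words in polynomial time such that each $c\in[q]^b$ agrees with one of them in at least $\sum_iu_{i,c_i}$ places.*

*Proof.* For $\tau\in[0,1)$, let the $i$-th symbol be the $a$ with $\sum_{a'<a}u_{i,a'}\le\tau<\sum_{a'\le a}u_{i,a'}$, or 1 if there is none. At most $bq+1$ words arise. For uniform $\tau$, the expected agreement with $c$ is at least $\sum_iu_{i,c_i}$. ∎

**Lemma 4.** *Let $w$ have row sums $W_i$. Let $\Theta$ be the sum of the $r$ largest row sums, and let $\mu$ be the $r$-th largest. Put $u_{i,a}=w_{i,a}/\max\{W_i,\mu\}$, with $0/0=0$. Then $u$ has row sums at most 1, and $\sum_iw_{i,c_i}>\Theta$ implies $\sum_iu_{i,c_i}>r$.*

*Proof.* The first claim is clear. We have $\Theta=r\mu+\sum_i(W_i-\mu)_+$ and $w_{i,c_i}\le\mu u_{i,c_i}+(W_i-\mu)_+$. Hence $\sum_iw_{i,c_i}-\Theta\le\mu(\sum_iu_{i,c_i}-r)$. ∎

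## 9 PROOF OF THEOREM 1

### 9.1 THE INSTANCE

Let $\eta\le\min\{\varepsilon/6,1/(2k)\}$ be the reciprocal of an integer. Put $C=1+\lceil\ln(1/\eta)\rceil$ and $\gamma=\eta^2/(4C)$. Let $\varphi$ have sufficiently many inputs and a unique satisfying assignment $s$. Let $c\in[q]^b$ be the codeword of $s$ from Lemma 2. Combining Lemmas 2 and 3, and testing the candidates on $\varphi$, gives:

**(D)** From an array $u$ with row sums at most 1 and $\sum_iu_{i,c_i}\ge\gamma b$, we can find $s$ in polynomial time.

Put $r=\lceil b/k\rceil$, $h=\lfloor\eta b\rfloor<r$ and $\rho=1-1/b$. The ground set is the disjoint union of $[b]\times[q]$ and sets $Y_1,\dots,Y_b$ of $r+q$ spare items each. Let
$$O=\{(i,c_i):i\in[b]\},\qquad\mathcal I=\{S:|S|\le r\}\cup2^O.$$
By Fact 1 this is a $k$-system. For $k=1$ it is the constraint $|S|\le b$.

For integers $0\le x\le b$, define
$$\psi_-(x)=\rho^{\min\{x,h\}},\qquad\psi_+(x)=\rho^{\min\{x,h\}}\Big(1-\frac{(x-h)_+}{b}\Big).$$
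Then put
$$g_\pm(S)=\min\big\{1-\eta,\ 1-\rho^{|S\setminus O|}\psi_\pm(|S\cap O|)\big\},\qquad g_0(S)=\min\{1-\eta,\ 1-\rho^{|S|}\}.$$

The differences $\psi_\pm(x)-\psi_\pm(x+1)$ equal $\rho^x/b$ for $x<h$. After that they equal $\rho^h/b$ for $\psi_+$ and 0 for $\psi_-$. Before truncation, with $x=|S\cap O|$, an item outside $O$ has gain $\rho^{|S\setminus O|}\psi_\pm(x)/b$. An item of $O$ has gain $\rho^{|S\setminus O|}(\psi_\pm(x)-\psi_\pm(x+1))$. Both gains lie in $[0,1/b]$ and do not increase with $S$. So $g_\pm$ are monotone submodular.

The $d=bq=\Theta(n)$ basis functions are
$$f_{i,a}(S)=\frac{\eta b}{r}\min\{|S\cap Y_i|,\ r+a-1\}+\begin{cases}g_+(S)&\text{if }a=c_i,\\ g_-(S)&\text{otherwise.}\end{cases}$$
Their marginal gains are at most $\eta k+1/b\le1$.

The cap $r+a-1$ has no effect on feasible sets, and it ensures linear independence. To see this, restrict a relation $\sum v_{i,a}f_{i,a}=0$ to subsets of $Y_i$ and view it as a function of their size. The second difference at 1 shows that all the coefficients sum to zero. The second difference at $r+a-1$ then gives $v_{i,a}=0$.

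### 9.2 EVALUATION WITHOUT THE ASSIGNMENT

The description of $\Pi_\varphi$ is $\varphi$, padded to polynomial length. Call $S$ *revealing* if $|S|\le Cb$ and $|S\cap O|>h$.

A revealing set yields $s$. Put $L=2C/\eta$, and discard the rows of $[b]\times[q]$ in which $S$ has more than $L$ items. There are at most $\eta b/2$ such rows. Let $u$ be $1/L$ on the remaining items of $S$ and zero elsewhere. Since $|S\cap O|>\eta b$, we have $\sum_iu_{i,c_i}\ge\eta b/(2L)=\gamma b$. So (D) applies.

If $S$ is not revealing, then
$$g_+(S)=g_-(S)=g_0(S).\tag{1}$$
This is immediate when $|S\cap O|\le h$. When $|S|>Cb$, we have $\rho^{|S\setminus O|}\le e^{-(C-1)}\le\eta$, so all three values are $1-\eta$.

To evaluate $f_{i,a}(S)$, we run the decoder on $S$. If it finds $s$, we use the definition, and otherwise we use (1). Feasibility is tested in the same way, since every feasible set with more than $r$ items is revealing.

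### 9.3 THE EXACT SOLVER

Let $w\ge0$. We may assume $\|w\|_1=1$. Write $W_i=\sum_aw_{i,a}$, let $W_{i^*}=W$ be the largest row sum, and put $\theta=\sum_iw_{i,c_i}$. On feasible sets,
$$f_w(S)=\theta g_+(S)+(1-\theta)g_-(S)+\frac{\eta b}{r}\sum_iW_i|S\cap Y_i|.\tag{2}$$
The solver runs the decoder (D) on $u=w/W$.

**Case One: the decoder finds $s$.** For $0\le x\le r$, let $S^x$ consist of $x$ items of $O$ and $r-x$ items of $Y_{i^*}$. By (2) and monotonicity, $S^x$ is at least as good as any set of size at most $r$ with exactly $x$ items of $O$. Every other feasible set is contained in $O$. The solver returns the best of $S^0,\dots,S^r$ and $O$, which is optimal.

**Case Two: the decoder fails.** Then $\theta<\gamma bW\le\eta bW$. The solver returns $r$ items of $Y_{i^*}$. Their value is $G+\eta bW$, where $G=\min\{1-\eta,1-\rho^r\}$. We check that no feasible set is better.

Let $|S|\le r$ and $x=|S\cap O|$. Since $\psi_-(x)\ge\rho^x$, we have $g_-(S)\le G$. Also $g_+(S)\le g_+(S\setminus O)+x/b\le G+x/r$. By (2),
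$$f_w(S)\le G+\theta\,\frac xr+\eta bW\,\frac{r-x}{r}\le G+\eta bW.$$
If instead $S\subseteq O$, then $g_-(S)\le\min\{1-\eta,1-\rho^h\}\le G$ and $g_+(S)\le1$. Hence $f_w(S)\le G+\theta\le G+\eta bW$.

### 9.4 THE LEARNER

Let $w^*$ be $1/b$ on the pairs $(i,c_i)$ and zero elsewhere. Condition (a) of Lemma 1 was shown in Section 9.2.

A non-revealing feasible set has at most $h$ items of $O$, and hence at most $r$ items in all. On it and on all its subsets,
$$f_{w^*}(S)=g_0(S)+\frac\eta r\sum_i|S\cap Y_i|.$$
This expression does not involve $s$, which gives (b). For large $b$ it is at most $1-\rho^r+\eta\le1-e^{-1/k}+2\eta$.

On the other hand, $\psi_+(b)=\rho^hh/b\le\eta$, so $f_{w^*}(O)=1-\eta$. Thus (c) holds with
$$\alpha_0=1-e^{-1/k}+3\eta\le1-e^{-1/k}+\varepsilon/2,$$
because $\alpha_0\le1$ gives $\alpha_0(1-\eta)\ge\alpha_0-\eta$. Lemma 1 completes the proof. ∎

## 10 PROOF OF THEOREM 2

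Explicit coverage functions cannot test an assignment, so the constraint now hides the planted set. To hide the weights, we use two mixtures of topics that agree exactly on short lists and differ greatly on long ones.

### 10.1 TWO MIXTURES

**Lemma 5.** *Let $L=4bn^2$, $p_0=1/L$ and $p_j=j^2/n^2$ for $1\le j\le n$. Put $\chi_j(x)=1-(1-p_j)^x$. One can compute rationals $\lambda_1,\dots,\lambda_n$ in polynomial time such that $\sum_j|\lambda_j|\le1/b$ and*
$$\chi_0(x)=\sum_{j=1}^n\lambda_j\chi_j(x)\qquad\text{for }x=0,1,\dots,n.$$

*Proof.* For these $x$, the function $(1-(1-p)^x)/p$ is a polynomial in $p$ of degree less than $n$. Interpolating at $p_1,\dots,p_n$ gives the identity with $\lambda_j=p_0\ell_j(p_0)/p_j$, where $\ell_j$ are the Lagrange basis polynomials. Since $0<p_0<p_1$,
$$|\ell_j(p_0)|\le|\ell_j(0)|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(n!)^2}{(n-j)!\,(n+j)!}\le2.$$
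Hence $\sum_j|\lambda_j|\le(2n^2/L)\sum_jj^{-2}\le1/b$. ∎

### 10.2 THE INSTANCE

Let $\varphi$ and $s\in\{0,1\}^n$ be as before, and let $Q_s(z)=\sum_{j=1}^ns_jz^{j-1}$. Put $G=n^{\lceil1/\varepsilon\rceil}$ and $r=2Gn$. Choose a prime $b\in[G^2n,2G^2n]$, so that $\sqrt{bn}<r\le b$. Rows and symbols are indexed by $\mathbb F_b$, and $c_i=Q_s(i)\bmod b$.

Take $L$ from Lemma 5 and a prime $p\in[bL,2bL]$. Choose disjoint sets $Z_i\subseteq\mathbb F_p$ of size $L$, one for each row. The ground set consists of one spare item $e_i$ for each row and the union $X$ of the sets
$$V_{i,a}=\{(i,a,z,v):z\in Z_i,\ v\in\mathbb F_p\}.$$
Define
$$O=\{(i,c_i,z,Q_s(z)\bmod p):i\in\mathbb F_b,\ z\in Z_i\},$$
$$\mathcal I_0=\{S:|S|\le r,\ |S\cap X|\le n\},\qquad\mathcal I=\mathcal I_0\cup2^O.$$
By Fact 1, this is a $k$-system with $k=bL/n\le16G^4n^3$.

Call the sets in $\mathcal I\setminus\mathcal I_0$ *revealing*. Each contains more than $n$ points of the graph of $Q_s$ over $\mathbb F_p$, so interpolation recovers $s$. This gives condition (a). It also gives a polynomial-time feasibility test. For $S\notin\mathcal I_0$, we interpolate through $n$ of its items, test the coefficients on $\varphi$, and check that $S\subseteq O$. We reject if any step fails.

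There is a topic $(i,a,j)$ for all $i,a\in\mathbb F_b$ and $0\le j\le n$. Each item of $V_{i,a}$ covers it with probability $p_j$. The item $e_i$ covers it with probability 1, and no other item covers it. These probabilities do not depend on $s$. The basis functions are linearly independent, by restriction to subsets of each $V_{i,a}$ and the Vandermonde determinant.

### 10.3 THE EXACT SOLVER

Given topic weights $w\ge0$, put $w_{i,a}=\sum_jw_{i,a,j}$, and let $\Theta$ be as in Lemma 4. Every item covers topics of only one row. So every set in $\mathcal I_0$ has value at most $\Theta$, and the spare items of the $r$ heaviest rows attain $\Theta$.

A subset of $O$ has value at most $\sum_iw_{i,c_i}$. If this exceeds $\Theta$, then Lemmas 4 and 3 produce a word that agrees with $c$ in more than $r>\sqrt{bn}$ places. The Guruswami–Sudan algorithm then lists $Q_s$, and testing on $\varphi$ identifies it.

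The solver always runs this procedure. If it finds $s$, it returns the better of $O$ and the $r$ spare items. Otherwise it returns the spare items. In both cases the answer is optimal.

### 10.4 THE LEARNER

Write $\lambda_j^\pm=\max\{\pm\lambda_j,0\}$, and assign the following weights before normalization.

| | $j=0$ | $j\ge1$ |
|---|---|---|
| $a=c_i$ | $1$ | $\lambda_j^-$ |
| $a\ne c_i$ | $0$ | $\lambda_j^+$ |

Every row has total weight
$$\Lambda=1+\sum_j\lambda_j^-+(b-1)\sum_j\lambda_j^+\le2.$$
Let $w^*$ be these weights divided by $b\Lambda$.

Consider $S\in\mathcal I_0$. If $e_i\in S$, row $i$ contributes $1/b$ to $f_{w^*}(S)$. Otherwise, by Lemma 5, it contributes
$$\frac1{b\Lambda}\sum_a\sum_{j\ge1}\lambda_j^+\chi_j(|S\cap V_{i,a}|).$$
Neither expression involves $s$, and $\mathcal I_0$ is down-closed. This gives (b).

Sets in $\mathcal I_0$ have value at most $r/b\le2/G$. In contrast, $f_{w^*}(O)\ge\chi_0(L)/\Lambda\ge(1-1/e)/2>1/4$. Hence (c) holds with $\alpha_0=8/G$.

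Finally, $k\le16G^4n^3$ and $G^{4\varepsilon}\ge n^4$ give
$$k^{-1/4+\varepsilon}\ge\frac{G^{4\varepsilon}}{2Gn^{3/4}}\ge\frac{16}{G}$$
for large $n$. Lemma 1 completes the proof. ∎

## 11 PROOF OF THEOREM 3

An extended solver could ban the spare items used above. We replace them by exponentially many decoy sets, so that no bonus is likely to single out the planted set.

### 11.1 FUNCTIONS WITH MANY VALLEYS

Fix an integer $q\ge\max\{3,2/\varepsilon\}$ and put $\eta=2/q$. Let $b$ be a large multiple of $q$, and put
$$d=bq,\qquad t=4b,\qquad r=24k^2t,\qquad m=kr.$$
The ground set is $[m]\times\mathbb F_p$ for a prime $p\in[m,2m]$. Let $\mathcal A$ consist of the graphs of $16^b$ distinct polynomials of degree less than $t$. Its members have size $m$, and any two share at most $t$ items.

The feasible sets are the sets of size at most $r$ and the subsets of members of $\mathcal A$. This is a $k$-system by Fact 1. Call a feasible set *long* if it has more than $r$ items. A long set lies in exactly one member of $\mathcal A$.

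For $J,\mathcal B\subseteq\mathcal A$, define
$$F(S,J)=\Big|S\cup\bigcup_{A\in J}A\Big|-(m-r)|J|,\qquad g_{\mathcal B}(S)=\min\Big\{m,\ \min_{J\subseteq\mathcal B,\ |J|\le2k}F(S,J)\Big\}.$$
Say that $S$ *touches* $A$ if $|S|<(2k+1)m$ and $|S\cap A|>r/2$.

**Lemma 6.**

1. *The function $g_{\mathcal B}$ is monotone submodular, with marginal gains at most 1.*
2. *Each set $S$ touches fewer than $12k^2$ members of $\mathcal A$. The value $g_{\mathcal B}(S)$ depends on $\mathcal B$ only through which of these members it contains.*
3. *For feasible $S$, we have $g_{\mathcal B}(S)=r$ if $S$ is a long subset of a member of $\mathcal B$, and $g_{\mathcal B}(S)=|S|$ otherwise.*

*Proof.* For $|J|\le4k$,
$$F(S,J)\ge r|J|-t\binom{|J|}2\ge r|J|/2.\tag{3}$$
The right side exceeds $m$ when $|J|>2k$. So $F(S,J)\ge g_{\mathcal B}(S)$ for all $J\subseteq\mathcal B$ with $|J|\le4k$.

(1) Adding an item to $S$ raises each $F(S,J)$ by 0 or 1. This gives monotonicity and the bound on the gains. It remains to show that
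$$g_{\mathcal B}(S)+g_{\mathcal B}(S')\ge g_{\mathcal B}(S\cup S')+g_{\mathcal B}(S\cap S').$$
If a term on the left equals $m$, this follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. As a function of the pair $(S,J)$, $F$ is a coverage function minus a modular function. So the left side is at least $F(S\cup S',J\cup J')+F(S\cap S',J\cap J')$. This is at least the right side, because $|J\cup J'|\le4k$.

(2) If $|S|\ge(2k+1)m$, then $g_{\mathcal B}(S)=m$ for every $\mathcal B$. Now let $S$ be smaller. If $|J|\le2k$ and $A\in J$ is not touched, then
$$F(S,J)-F(S,J\setminus\{A\})\ge r-|S\cap A|-2kt\ge0.$$
So untouched members can be dropped from $J$. If $S$ touched $L=12k^2$ members, then $|S|\ge Lr/2-L^2t/2=3km\ge(2k+1)m$, a contradiction.

(3) We have $F(S,\emptyset)=|S|$. By inequality (3), $F(S,J)\ge r$ whenever $1\le|J|\le2k$. This settles the case $|S|\le r$. A long set $S\subseteq A$ touches only $A$, and $F(S,\{A\})=r$. ∎

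### 11.2 THE DISTRIBUTION

Give each $A\in\mathcal A$ an independent, uniformly random *label* $\Lambda_A\subseteq[b]$ of size $\eta b$. The *null* function with index $(i,a)\in[b]\times[q]$ is $g_{\mathcal B}$ with $\mathcal B=\{A:i\notin\Lambda_A\}$.

Independently, draw $O\in\mathcal A$ and $c\in[q]^b$ uniformly. The *real* function $f_{i,a}$ uses the same family $\mathcal B$, except that $O$ belongs to it exactly when $a\ne c_i$. Let $w^*$ be $1/b$ on the pairs $(i,c_i)$ and zero elsewhere.

By Lemma 6, $f_{w^*}(O)=m$. Every feasible $S$ that is not a long subset of $O$ has
$$f_{w^*}(S)=\min\{|S|,r\}+\eta(|S|-r)_+\le(1/k+\varepsilon)m.\tag{4}$$

To obtain linear independence, one can append a set $Z$ of $r+d$ items, allowed in lists of size at most $r$. The $j$-th function becomes $f_j(S\setminus Z)+\min\{|S\cap Z|,r+j-1\}$. The added term is known, and the formulas on feasible sets are unchanged, so we omit it below.

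### 11.3 COMPARISON WITH A NULL RUN

Fix the learner's random bits, and let it make at most $Q=e^{b/q^2}=e^{d/q^3}$ operations. In the *null run*, value queries and solver calls use the null functions, and all feedback is computed from the formula in (4). This run is independent of $(O,c)$.

Consider two events in the null run.

- **(E1)** A queried set, a played list or an answer of the solver touches $O$.
- **(E2)** For some solver call, the answer under the real functions would be a long subset of $O$.

If neither occurs, the real run equals the null run. For value queries this follows from Lemma 6(2), and for feedback from (4). For a solver call, the two objectives agree except on long subsets of $O$. Neither answer is such a subset, so the answers coincide. Every played list then satisfies (4).

By Lemma 6(2), $\Pr(\mathrm{E1})\le12k^2Q\,16^{-b}=o(1)$.

To bound (E2), fix a call $(w,H)$. Let $\Lambda^*$ be a set of $\eta b$ heaviest rows of $w$, and let $\Theta$ be their total weight. Give each long set the *score*
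$$r\|w\|_1+\Theta(|S|-r)+H(S).$$
Order the long sets by decreasing score, breaking ties as the solver does. Rank the members of $\mathcal A$ by their first long subset in this order. The ranking depends only on $(w,H)$. Say that the call is *covered* if one of the first $4^b$ members has label $\Lambda^*$.

A fixed call fails to be covered with probability at most $(1-2^{-b})^{4^b}\le e^{-2^b}$. Each operation in a null run has at most $e^{\mathrm{poly}(b)}$ possible answers. So at most $e^{Q\,\mathrm{poly}(b)}$ different calls occur over all choices of the labels. Since $Q\le2^{b/2}$, all these calls are covered with probability $1-o(1)$. Fix such labels, which also fixes the null run.

Consider one call of this run. Suppose that $O$ is not among the first $4^b$ members and that $\theta:=\sum_iw_{i,c_i}\le\Theta$. Then some $A\ne O$ with label $\Lambda^*$ precedes $O$. On long subsets of $A$, the real objective equals the score. On long subsets of $O$, it is $r\|w\|_1+\theta(|S|-r)+H(S)$, which is at most the score. So the real answer is not a long subset of $O$.

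The first supposition fails with probability $4^{-b}$. If the second fails, Lemma 4 gives $\sum_iu_{i,c_i}>2b/q$. These summands are independent, lie in $[0,1]$ and have mean at most $1/q$. By Hoeffding's inequality, this has probability at most $e^{-2b/q^2}$. Therefore
$$\Pr(\mathrm{E2})\le o(1)+Q\big(4^{-b}+e^{-2b/q^2}\big)=o(1).$$
The theorem follows with $\kappa=q^{-3}$. ∎

## 12 PROOFS OF PROPOSITIONS 1 AND 2

*Proof of Proposition 1.* The noise in $y_t$ is conditionally $R\sqrt m$-sub-Gaussian, $\|x_t\|_2^2\le dm^2$ and $\|w^*\|_2\le1$. Theorem 2 of Abbasi-Yadkori et al. (2011) therefore gives, with probability at least $1-\delta$, that $\|\hat w_t-w^*\|_{M_t}\le\beta$ for all $t\le T$. Their Lemma 11 gives $\sum_t\|x_t\|^2_{M_{t-1}^{-1}}\le2d\ln(1+T)$.

On this event $w^*\in K_t$, and every $v\in K_t$ satisfies $\|v-w^*\|_{M_{t-1}}\le2\sqrt d\,\beta$. The function $\mathrm{OPT}(\cdot)$ is convex, so its maximum over $K_t$ is attained at a vertex. If $v$ is the vertex selected in round $t$, then
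$$\alpha\,\mathrm{OPT}(w^*)\le f_v(S_t)\le f_{w^*}(S_t)+2\sqrt d\,\beta\,\|x_t\|_{M_{t-1}^{-1}}.$$
Summing over $t$ and applying the Cauchy–Schwarz inequality gives the bound. ∎

*Proof of Proposition 2.* Put $D=d+1$. We first show that for every $v\in\mathbb R^d$ and every set $S$,
$$|f_v(S)|\le D^{1+\log_2D}\,\tau,\qquad\text{where }\tau=\max\{|f_v(A)|:A\subseteq S,\ |A|\le\log_2D\}.\tag{5}$$

Each topic has a pattern in $\{0,1\}^S$ that records which items cover it. Define a signed measure $\sigma$ by placing mass $v_j$ on the pattern of topic $j$, and a further mass $-\sum_jv_j$ on the zero pattern. Let $Z$ be the set of these at most $D$ patterns. For $A\subseteq S$ we have $\sigma\{z:z_A=0\}=-f_v(A)$. By inclusion–exclusion, $|\sigma(C)|\le D\tau$ for every subcube $C$ that fixes at most $\log_2D$ coordinates.

Call a subcube $C$ that meets $Z$ *good* if it fixes at most $\log_2(D/|C\cap Z|)$ coordinates. The whole cube is good. For $z\in Z$, let $N(z)$ be the least value of $|C\cap Z|$ over good subcubes containing $z$, attained at $C_z$.

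Let $z'\ne z$ lie in $C_z\cap Z$, and split $C_z$ on a coordinate where the two differ. One half has at most $N(z)/2$ points of $Z$, and this half is good. By minimality it does not contain $z$. Hence $N(z')\le N(z)/2$.

We also have
$$|\sigma(z)|\le D\tau+\sum_{z'\in C_z\cap Z,\ z'\ne z}|\sigma(z')|.$$
Induction on $i\ge1$ now shows that $N(z)<2^i$ implies $|\sigma(z)|\le D^i\tau$. Since $f_v(S)=-\sigma(0)$, this proves (5).

Algorithm 2 explores $E\le(|\mathcal N|+1)^{\log_2D}$ sets, at a regret of at most $mE\lceil T^{2/3}\rceil$. The largest error $\xi$ of the empirical means satisfies $\mathbf E\,\xi\le ER\sqrt m\,T^{-1/3}$. On every explored set, $|f_{\hat w}-f_{w^*}|\le2\xi$.

Since $\mathcal I$ is down-closed, (5) bounds this difference by $2\xi D^{1+\log_2D}$ on all feasible sets. Each later round therefore has $\alpha$-regret at most $4\xi D^{1+\log_2D}$. The regret bound follows, and the running time is polynomial in $E$, $|\Pi|$ and $T$. ∎
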